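# A Half-Space Theorem for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing replaces a classifier by its majority vote under Gaussian noise, and the vote moves the decision regions. Mohapatra et al. (2021) proved that regions inside a narrow cone shrink. They asserted that, with two classes, so does every region that lies in a half-space without being one. We determine how much of this assertion is true, for arbitrary measurable regions. We prove three points: 1) in dimension at most three, every such region loses a set of positive volume at every noise level; 2) in every higher dimension, there is a smooth such region that grows at every noise level; 3) in all dimensions, no such region is left unchanged, even at a single noise level. The third point fails for minimal hypersurfaces, which describe the small-noise limit. It holds here because of the exponentially weak interaction between distant parts of the decision boundary.

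## 1 INTRODUCTION

**Table 1.** Where to find the results on regions contained in a half-space.

| effect of smoothing | $d\le 3$ | $d\ge 4$ |
|---|---|---|
| the region loses nothing | half-spaces only (Thm. 2) | curved example for all $\sigma$ at once (Thm. 1); exact criterion for what can be omitted (Thm. 3) |
| the region is unchanged | half-spaces only (Thm. 2) | half-spaces only (Thm. 4, Cor. 1) |

Randomized smoothing [Lecuyer et al., 2019; Cohen et al., 2019] gives robustness certificates that scale to large networks. The certified classifier differs from the trained one, and Mohapatra et al. (2021) showed that the difference can fall unevenly on the classes. They traced this to the *shrinking phenomenon*: bounded decision regions contract, and regions inside a narrow cone recede along its axis.

For two classes, their Theorem 5 allows any cone of half-angle below $\pi/2$. They conclude from it that any *semi-bounded* region, meaning one contained in a half-space, shrinks unless it is a half-space. However, a semi-bounded region need not fit in such a cone. The question left open is whether linear classifiers are the only ones that keep a class on one side of a hyperplane and pay nothing for smoothing. The answer depends on whether we count the losses of that class or of both.

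Section 2 reviews smoothing and earlier half-space theorems. Section 3 gives two examples, the second of which refutes the assertion for $d\ge4$. Section 4 states the positive results, and Section 5 discusses class-wise accuracy and the hypotheses. Table 1 lists the results. Complete proofs are in the supplementary materials.

## 2 BACKGROUND

### 2.1 Randomized Smoothing and Shrinking

Let $d\ge2$ and $Z\sim\mathcal N(0,I_d)$. For a Borel set $A$, put $p_A(x)=\mathbb P(x+\sigma Z\in A)$. If $\mathcal D$ is the class 1 region of a binary base classifier, the smoothed region is
$$\mathcal D_\sigma=\{x: p_{\mathcal D}(x)\ge 1/2\}.$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We use the certificate of Cohen et al. (2019) in the form given by Salman et al. (2019): if $A$ and $A^c$ have positive volume, then
$$\sigma\,\Phi^{-1}\circ p_A\ \text{ is 1-Lipschitz.}\tag{1}$$

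Gao et al. (2020) and Pal and Sulam (2023) study the accuracy lost through smoothing and noise augmentation. Súkeník et al. (2022) discuss shrinking in their study of input-dependent noise. To our knowledge, the cone theorem remains the best shrinking result for semi-bounded regions.

### 2.2 Half-Space Theorems

The map $\mathcal D\mapsto\mathcal D_\sigma$ is one step of the scheme of Merriman et al. (1992), which approximates mean curvature flow [Evans, 1993]. Boundaries of unchanged regions are therefore analogues of minimal hypersurfaces. Hoffman and Meeks (1990) proved that a connected proper minimal surface in a half-space of $\mathbb R^3$ is a plane. For $d\ge4$ this is false, since catenoids lie in slabs.

The closest earlier results concern two other equations. For the Allen–Cahn equation, Hamel et al. (2019) proved a half-space theorem for $d\le3$ and suggested that interaction between sheets should extend it to all $d$. Lee (2026) proved the extension. For the fractional kernel $|x|^{-d-s}$, Cozzi and Thompson (2026) proved a half-space theorem in all dimensions under regularity or density assumptions, and a one-sided version in the plane.

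These results do not cover the Gaussian kernel. Ours need no regularity, and Theorems 2–4 do not require the region to solve an equation everywhere.

## 3 TWO MOTIVATING EXAMPLES

Put $n=d-1$ and write $x=(y,t)\in\mathbb R^n\times\mathbb R$ and $Z=(Z',Z_d)$. We call $t$ the *depth*. Let $H=\{t\ge0\}$ and $\langle x\rangle=\sqrt{1+|x|^2}$.

### 3.1 A Half-Space With a Hole

Mohapatra et al. measure the harm to a class by the size of $\mathcal D\setminus\mathcal D_\sigma$. For semi-bounded regions they detect it through the retreat of a supporting hyperplane.

Outside cones, that test misses real losses. Let $\mathcal D$ be $H$ with an interior ball removed. Then $p_{\mathcal D}<1/2$ on $\partial H$, so a layer along the whole hyperplane is lost. The layer thins out at infinity, and the supporting hyperplane stays in place. We therefore work with $\mathcal D\setminus\mathcal D_\sigma$ directly.

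### 3.2 A Region That Always Grows

The next region does not shrink in either sense.

**Theorem 1.** *Let $d\ge4$. For all sufficiently small $\epsilon>0$, the region*
$$\mathcal D=\{(y,t): t\ge\epsilon\,(1+|y|^2)^{-1/4}\}\subset H$$
*lies in the interior of $\mathcal D_\sigma$ for every $\sigma>0$.*

## 4 THEORETICAL CHARACTERIZATION OF SEMI-BOUNDED REGIONS

**Problem Formulation.** We identify regions that differ by a null set.

**Definition 1 (Semi-bounded and Non-shrinking Regions).** A Borel set $\mathcal D$ is *semi-bounded* if it has positive volume and lies in a half-space. It is *non-shrinking* at level $\sigma$ if $\mathcal D\setminus\mathcal D_\sigma$ is null.

**Problem Reductions.** All results below concern one noise level, so by scaling we may take $\sigma=1$. After a rigid motion, a semi-bounded region lies in $H$ and its depth has essential infimum $0$. We then call it *normalized*. For functions on $\mathbb R^n$, let $Pu(y)=\mathbb E\,u(y+Z')$.

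### 4.1 Losses of the Semi-bounded Class

**Theorem 2.** *Let $d\le3$. A semi-bounded region that is non-shrinking at one noise level is a half-space.*

The proof attaches to a non-shrinking region a bounded function $a$ with $Pa\le a$. For $n\le2$ the Gaussian random walk is recurrent, which forces $a$ to be constant. Conversely, such functions produce non-shrinking regions, and this gives an exact replacement for the cone condition.

**Definition 2 (Avoidable Sets).** A Borel set $E\subset\mathbb R^n$ is *avoidable* if some Borel function $u:\mathbb R^n\to[0,\infty)$ satisfies $Pu\le u$, $\operatorname{ess\,inf}u=0$, and $u\ge1$ almost everywhere on $E$.

**Theorem 3.** *Let $T>0$. There is a normalized non-shrinking region disjoint from $E\times(0,T)$ if and only if $E$ is avoidable.*

By optional stopping, $u(y)$ is at least the probability that the walk from $y$ visits $E$ at a positive time. A region inside a cone around the depth axis omits $E\times(0,T)$ with $E$ the exterior of a ball, so it shrinks at every noise level.

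Much less suffices. A normalized region shrinks if it merely omits a groove $\{y_1^2+y_2^2\le r^2\}\times(0,T)$, however small $r$ and $T$ are. One more coordinate reverses the answer: $\{y_1^2+y_2^2+y_3^2\le r^2\}$ is avoidable, with $u=\min\{1,r/|(y_1,y_2,y_3)|\}$.

### 4.2 Losses of the Other Class

Our main result says that if the semi-bounded class loses nothing, the other class loses points as deep as it reaches.

**Theorem 4.** *Let $d\ge2$, let $\mathcal D$ be normalized and non-shrinking, and let $\ell>0$. If $(\mathcal D_1\setminus\mathcal D)\cap\{t\ge\ell\}$ is null, then $\mathcal D^c\cap\{t\ge\ell\}$ is null.*

Letting $\ell\to0$ gives the following. The converse direction is immediate.

**Corollary 1 (Half-Space Theorem).** *In every dimension and for every $\sigma>0$, a semi-bounded region satisfies $\mathcal D_\sigma=\mathcal D$ if and only if it is a half-space.*

**Idea of the proof.** We must exclude catenoid-like regions, in which a neck joins the boundary near $t=0$ to a second sheet far below. Through the Gaussian tail, the second sheet pulls on the first. The Green potential of this pull is bounded, so the second sheet must recede to infinite depth. To recede in this way it would have to be bent by a stronger pull than the first sheet exerts in return.

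Both pulls are exponentially small, so they must be compared up to a constant factor (Lemma 6). A measurable region has no actual sheets, and we carry out the argument with barriers.

## 5 IMPLICATIONS FOR CLASS-WISE ACCURACY

### 5.1 Which Class Pays

Suppose the inputs have an everywhere positive density, the base classifier labels them correctly, and class 1 is semi-bounded. By Corollary 1, smoothing strictly lowers accuracy at every noise level unless the classifier is linear.

For $d\le3$, class 1 always bears part of the loss. For $d\ge4$, it may keep perfect accuracy at all noise levels while class 2 bears the whole loss. Planar pictures of shrinking can thus mislead about which class is harmed.

### 5.2 Role of the Hypotheses

Semi-boundedness is needed, since $\{x_1x_2\ge0\}$ is unchanged by smoothing. The tail of the noise is needed too, since a wide slab is unchanged by uniform noise on a ball.

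With three classes and the plurality rule, three wedges of angle $2\pi/3$ are unchanged by symmetry. With the rule that abstains unless a class has probability at least $1/2$, our results apply to each class for any number of classes.

## 6 CONCLUSION

Shrinking extends from cones to all semi-bounded regions other than half-spaces exactly when $d\le3$. In higher dimensions a semi-bounded class can avoid every loss, but unless it is a half-space, the other class then pays. Our results give a loss of positive volume without a rate. A quantitative form of Corollary 1 remains open.

# Supplementary Materials

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and $\ell$.

## A Proofs for "TWO MOTIVATING EXAMPLES"

**Lemma 1.** *Let $u:\mathbb R^n\to(0,\infty)$ be Borel and $\mathcal D=\{t\ge\sigma\log u(y)\}$. For $(y,t)\in\mathcal D$,*
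$$p_{\mathcal D}(y,t)\ge\frac12+\varphi(0)\Big(1-\frac{\mathbb E\,u(y+\sigma Z')}{u(y)}\Big).$$

*Proof.* We have $p_{\mathcal D}(y,t)\ge\mathbb E\,\Phi(\log u(y)-\log u(y+\sigma Z'))$. It thus suffices to show that $\Phi(s)-1/2\ge\varphi(0)(1-e^{-s})$ for all $s$.

For $s\le0$, the left side is at least $\varphi(0)s$, and $s\ge1-e^{-s}$. For $0\le s\le2$, integrate $e^{-r^2/2}\ge e^{-r}$ over $[0,s]$. For $s\ge2$, the left side exceeds $0.47>\varphi(0)$. ∎

**Proof of Theorem 1.** Let $\psi=\epsilon\langle y\rangle^{-1/2}$ with $\epsilon<1$. Since $n\ge3$,
$$\Delta\psi=-\frac\epsilon2\,\frac{n+(n-\frac52)|y|^2}{\langle y\rangle^{9/2}}\le-\frac\epsilon4\langle y\rangle^{-5/2},\qquad|\nabla\psi|\le\frac\epsilon2\langle y\rangle^{-3/2}.$$
By continuity of $p_{\mathcal D}$, it suffices to show $p_{\mathcal D}>1/2$ on $\mathcal D$.

If $\sigma\ge1$, then $\Delta\psi+|\nabla\psi|^2/\sigma<0$. So $u=e^{\psi/\sigma}$ is bounded and strictly superharmonic, and Lemma 1 applies.

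If $\sigma<1$, put $X=(\psi(y)-\psi(y+\sigma Z'))/\sigma$ and $X_0=-\nabla\psi(y)\cdot Z'$. On $\mathcal D$ we have $p_{\mathcal D}(y,t)\ge\mathbb E\Phi(X)$. By symmetry, $\mathbb E\Phi(X_0)=1/2$ and $\mathbb EX_0=0$. Both $|X|$ and $|X_0|$ are at most $\epsilon|Z'|$. Taylor's theorem and the heat equation give
$$|X-X_0|\le C\epsilon\sigma\langle y\rangle^{-5/2}\langle Z'\rangle^5,\qquad
\mathbb EX=-\frac1{2\sigma}\int_0^{\sigma^2}\mathbb E\Delta\psi(y+\sqrt s\,Z')\,ds\ge c\epsilon\sigma\langle y\rangle^{-5/2}.$$
Since $|\varphi(s)-\varphi(0)|\le s^2$,
$$\mathbb E\Phi(X)-\tfrac12\ge\varphi(0)\mathbb EX-\epsilon^2\,\mathbb E\big[|Z'|^2|X-X_0|\big]\ge(c\epsilon-C\epsilon^3)\,\sigma\langle y\rangle^{-5/2}.$$
This is positive for small $\epsilon$. ∎

## B Proofs for "THEORETICAL CHARACTERIZATION OF SEMI-BOUNDED REGIONS"

### B.1 Proofs for Sec 4.1

Let $\sigma=1$, let $\mathcal D$ be normalized and non-shrinking, and put $q=p_{\mathcal D^c}$. After deleting a null set, $q\le1/2$ everywhere on $\mathcal D$. Define
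$$a(y)=\int_0^\infty \mathbf 1_{\mathcal D^c}(y,s)\varphi(s)\,ds,\qquad b=Pa,\qquad h=\Phi^{-1}(\tfrac12+b),$$
$$\mu(y)=\int_{h(y)}^\infty\mathbf 1_{\mathcal D^c}(y,s)\varphi(s)\,ds,\qquad \Gamma(y)=\sum_{j\ge1}(2\pi j)^{-n/2}e^{-|y|^2/2j}.$$
Since $\mathcal D\subset H$, we have $q(y,0)=1/2+b(y)=\Phi(h(y))$. Since $\mathcal D$ has positive volume, $h$ is finite.

**Lemma 2.** *We have $\mathcal D\subset\{t\ge h(y)\}$, $\inf b=0$, $a=Pa+\mu$, and $b=\Gamma*\mu$.*

*Proof.* If $0\le s<h(y)$, then (1) gives $\Phi^{-1}(q(y,s))\ge h(y)-s>0$, so $(y,s)\notin\mathcal D$. This proves the inclusion, and normalization then gives $\inf b=0$. It also gives $a=\Phi(h)-1/2+\mu=Pa+\mu$.

Iterating, $b=P^{j+1}a+\sum_{i=1}^jP^i\mu$. The functions $P^ja\ge0$ decrease in $j$ and have gradients of size $O(j^{-1/2})$. Their limit is therefore a constant, and it is at most $\inf b=0$. ∎

**Proof of Theorem 2.** For $n\le2$ we have $\Gamma\equiv\infty$. Since $\Gamma*\mu=b\le1/2$, the function $\mu$ vanishes almost everywhere. Hence $b=0$, so $a=0$ almost everywhere and $\mathcal D=H$. ∎

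**Proof of Theorem 3.** If such a region exists, Lemma 2 shows that $u=a/(\Phi(T)-1/2)$ satisfies Definition 2. Conversely, given $u$, the region $\{t\ge\log(1+e^Tu(y))\}$ is normalized and omits $E\times(0,T)$. It is non-shrinking by Lemma 1. ∎

### B.2 Tools for Sec 4.2

From now on $n\ge3$. For a linear hyperplane $\Pi\subset\mathbb R^d$, let $Z_\Pi$ be the projection of $Z$ onto $\Pi$, and let $\operatorname{tr}_\Pi$ denote the trace of a quadratic form on $\Pi$. The first lemma is a quantitative form of the consistency calculation for threshold schemes [Evans, 1993].

**Lemma 3.** *Let $\Psi\in C^2(\mathbb R^d)$, $v=\nabla\Psi(x_0)\ne0$ and $\Pi=v^\perp$. If $\|\nabla^2\Psi(x_0+z)\|\le\alpha\langle z\rangle^n$ for all $z$, then*
$$\mathbb P\big(\Psi(x_0+Z)\ge\Psi(x_0)\big)\le\frac12+\varphi(0)\frac{\mathbb E\Psi(x_0+Z_\Pi)-\Psi(x_0)}{|v|}+C\frac{\alpha^2}{|v|^2}.$$

*Proof.* We may assume $x_0=0$, $\Psi(0)=0$ and $v=e_d$. Put $\chi=\Psi(Z',0)$. Then
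$$|\chi|\le\alpha\langle Z'\rangle^{n+2},\qquad|\Psi(Z)-\chi-Z_d|\le\alpha|Z_d|\langle Z\rangle^{n+1}.$$
By Markov's inequality, the event $\alpha\langle Z\rangle^{n+2}>1/2$ has probability at most $C\alpha^2$.

Outside this event, suppose $\Psi(Z)\ge0>\chi+Z_d$. Then $|\chi+Z_d|\le\alpha|Z_d|\langle Z\rangle^{n+1}\le|Z_d|/2$, so $|Z_d|\le2|\chi|\le1$. Substituting back gives $|\chi+Z_d|\le C\alpha^2\langle Z'\rangle^{2n+3}$. Conditioning on $Z'$ shows that this has probability at most $C\alpha^2$.

Finally, $\mathbb P(\chi+Z_d\ge0)=\mathbb E\Phi(\chi)\le1/2+\varphi(0)\mathbb E\chi+C\alpha^2$. ∎

The next lemma allows the gradient to vanish. Its proof thickens the set by a ball, in the manner of an inf-convolution.

**Lemma 4.** *Let $R$ be sufficiently large in terms of $d$. Let $G$ be closed, with $0\in G$ and $p_G\ge1/2-e^{-R}$ on $G\cap B(0,R)$. Let $Q$ be a quadratic polynomial with*
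$$Q(0)=0,\quad|\nabla Q(0)|\le R^{11},\quad\|\nabla^2Q\|\le R^{1/4},\quad\operatorname{tr}_\Pi\nabla^2Q\le-1\ \text{ for all }\Pi.$$
*Then $Q(x)\le-R^2/(20n)$ for some $x\in G$ with $|x|\le R$.*

*Proof.* Put $Q_1=Q+|x|^2/(4n)$, so that $\operatorname{tr}_\Pi\nabla^2Q_1\le-1/2$. Let $(x^*,z^*)$ minimize $Q_1(x+z)$ over $x\in G$, $|x|\le R$ and $|z|\le R^{2/3}$. Comparison with $(0,z^*)$ gives
$$Q_1(x^*)\le-x^{*\top}(\nabla^2Q_1)z^*\le2R^{23/12}.$$
If $|x^*|\ge R/2$, the conclusion follows with $x=x^*$.

Suppose $|x^*|<R/2$. Put $w=x^*+z^*$ and $v=\nabla Q_1(w)$. Since $Q_1$ has no local minimum, $|z^*|=R^{2/3}$. The optimality conditions in $z$ say that $v=-\lambda z^*$ and that $\nabla^2Q_1+\lambda I$ is nonnegative on $(z^*)^\perp$. Taking the trace gives $\lambda\ge1/(2n)$. Hence $R^{2/3}/(2n)\le|v|\le2R^{11}$.

By optimality in $x$, we have $Q_1(w+Z)\ge Q_1(w)$ whenever $x^*+Z\in G$ and $|Z|\le R/2$. Lemma 3 now gives
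$$-e^{-R}-\mathbb P(|Z|>R/2)\le-\frac{\varphi(0)}{4|v|}+\frac{CR^{1/2}}{|v|^2}\le-cR^{-11},$$
which is false for large $R$. ∎

**Potentials.** For a measure $\nu$ on $\mathbb R^d$ and $0\le\gamma\le3$, put
$$I_\gamma\nu(x)=\int\langle x-\xi\rangle^{2-n-\gamma}\,d\nu(\xi).$$
Hölder's inequality and $\langle x\rangle\le\sqrt2\langle x+z\rangle\langle z\rangle$ give, for $\gamma<\gamma'$,
$$I_\gamma\nu\le(I_0\nu)^{1-\gamma/\gamma'}(I_{\gamma'}\nu)^{\gamma/\gamma'},\qquad I_\gamma\nu(x+z)\le C\langle z\rangle^{n-2+\gamma}I_\gamma\nu(x).\tag{2}$$

Our barriers smooth the Riesz kernel $|x|^{2-n}$, which is superharmonic on every hyperplane [Harvey and Lawson, 2014]. We build them from the kernel $g_s(x)=s^{-n/2}e^{-|x|^2/2s}$ of Huisken (1990). Direct computation gives, for every $\Pi$,
$$\mathbb Eg_s(x+Z_\Pi)\le g_{s+1}(x),\qquad\operatorname{tr}_\Pi\nabla^2g_s\le2\partial_sg_s.\tag{3}$$
From $|\nabla^jg_s|\le Cs^{-(n+j)/2}e^{-|x|^2/4s}$ we get
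$$\int_1^\infty s^\lambda|\nabla^jg_s(x)|\,ds\le C\langle x\rangle^{2-n-j+2\lambda}\qquad(n+j-2\lambda>2),\tag{4}$$
and the same holds for sums over integers $s$. In the other direction,
$$g_s(x)\ge c\langle x\rangle^{-n}\qquad\text{for }2\langle x\rangle^2\le s\le4\langle x\rangle^2.\tag{5}$$

Let $m:[0,\infty)\to[0,1]$ be nondecreasing and zero on $[0,1)$, and put $k_m=\int_1^\infty m(s)g_s\,ds$. By (3),
$$\mathbb Ek_m(x+Z_\Pi)-k_m(x)\le-\int_1^\infty\big(m(s)-m(s-1)\big)g_s(x)\,ds.\tag{6}$$

We regard $\mu(y)\,dy$ as a measure on $\{t=0\}$. By (4) and (5), $\Gamma\asymp\langle y\rangle^{2-n}$ and $|\nabla\Gamma|\le C\langle y\rangle^{1-n}$. Lemma 2 therefore gives
$$b(y)\asymp I_0\mu(y,0),\qquad|\nabla b(y)|\le CI_1\mu(y,0),\qquad I_0\mu\le C\ \text{ on }\mathbb R^d.\tag{7}$$

### B.3 Proofs for Sec 4.2

Theorem 2 implies Theorem 4 for $d\le3$, so we keep $n\ge3$. Throughout this section, assume the hypotheses of Theorem 4 and suppose, for a contradiction, that
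$$A=\mathcal D^c\cap\{t\ge\ell\}$$
has positive volume. After a change on a null set, $q\le1/2$ on $\mathcal D$ and $q>1/2$ on $A$. Let $F$ be the closure of $A$, so that $q\ge1/2$ on $F$. Write $\pi_y(s)=\mathbb P((y+Z',s)\in\mathcal D^c)$.

**Lemma 5.** *(i) For each $T$, the function $I_0\mu$ has a positive lower bound on $F\cap\{t\le T\}$. (ii) $\inf_FI_0\mu=0$.*

*Proof.* (i) For $(y,t)\in F$, the Cauchy–Schwarz inequality gives
$$\Phi(\ell)-\tfrac12\le q(y,t)-\bar\Phi(t)=\int_0^\infty\pi_y(s)\varphi(s-t)\,ds\le\sqrt{b(y)}\,e^{t^2/2}.$$
Now apply (7) and (2).

(ii) Suppose $I_0\mu\ge\epsilon_0>0$ on $F$. In this proof, constants may depend on $\epsilon_0$. By dominated convergence, $\int(R+|\xi|)^{2-n}d\mu\to0$ as $R\to\infty$. Consequently:

$(*)$ For fixed $\theta>0$, the points $\xi$ with $\langle x-\xi\rangle\ge\theta R$ contribute $o(1)$ to $I_0\mu(x)$, uniformly over $|x|\le4R$.

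In particular, $t=o(|x|)$ on $F$. So $M(R)=\max\{t-\ell:x\in F,\ |x|\le R\}$ is $o(R)$, and it is positive for large $R$. We can thus choose arbitrarily large $R$ such that $M(R')/R'\le2M(R)/R$ for all $R'\ge R$. Let $M=M(R)$ be attained at $x_1$.

Take $m(s)=\min\{1,\sqrt s/R\}$ for $s\ge1$, and let $W=k_m*\mu$. Using $m(s)\le(s/R^2)^\lambda$ for $\lambda=0,\frac14,\frac12$ in (4), we obtain
$$k_m(x)\le C\min\{1,\sqrt{\langle x\rangle/R}\}\langle x\rangle^{2-n},\qquad|\nabla W|\le C/R,\qquad\|\nabla^2W\|\le CI_1\mu/R.$$
By the first bound, (7) and $(*)$, we have $W=o(1)$ uniformly on $B(0,4R)$.

For a constant $N$ to be chosen, set
$$\Psi(x)=\ell-t+M\big(|x-x_1|^2/R^2+NW(x)\big).$$
For large $R$ we have $\Psi(x_1)<0$, while $\Psi\ge0$ on $\{t\le\ell\}$. If $x\in F$ and $\rho=|x|/R\ge4$, then $\Psi(x)\ge M((\rho-1)^2-2\rho)>0$. Thus $\Psi$ attains its minimum over $F$ at some $x_0\in B(0,4R)$, and $\Psi\ge\Psi(x_0)$ on all of $\mathcal D^c$. It follows that $\mathbb P(\Psi(x_0+Z)\ge\Psi(x_0))\ge q(x_0)\ge1/2$.

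Put $J=I_1\mu(x_0)/R\le C/R$. By $(*)$, the points with $\langle x_0-\xi\rangle>R/2$ contribute $o(R^{-2})$ to $J$, and the others contribute at least $\epsilon_0R^{-2}$. For $2\le s\le R^2$ we have $m(s)-m(s-1)\ge1/(2R\sqrt s)$. Hence (5) and (6) give $\mathbb EW(x_0+Z_\Pi)-W(x_0)\le-cJ$. So we can fix $N$, independently of $R$, such that
$$\mathbb E\Psi(x_0+Z_\Pi)-\Psi(x_0)\le M(nR^{-2}-cNJ)\le-MJ.$$

Also $|\nabla\Psi(x_0)+e_d|\le CM/R\to0$. By (2), Lemma 3 applies with $\alpha=CMJ$ and gives $0\le-cMJ+C(MJ)^2$. This is impossible, since $0<MJ\le CM/R\to0$. ∎

We now compare the two pulls. The vote that $x=(y,t)$ receives from the shallow part of $\mathcal D^c$ is
$$\eta(x)=q(x)-p_A(x),\qquad\text{and}\qquad\bar\Phi(t)\le\eta(x)\le\bar\Phi(t-\ell).\tag{8}$$
Let $\bar\mu(y)=I_3\mu(y,0)=\int\langle y-y'\rangle^{-n-1}\mu(y')\,dy'$. This is positive, because $\mathcal D\ne H$.

**Lemma 6.** *If $x=(y,t)\in F$, with $t$ sufficiently large and $I_0\mu(x)$ sufficiently small, then $\eta(x)\le C\bar\mu(y)$.*

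*Proof.* Put $\kappa=\bar\mu(y)^{1/3}$. If $\kappa\ge t^{-2}$, the claim follows from (8). Assume $\kappa<t^{-2}$.

*Step 1: $h$ is nearly constant around $y$.* By (2) and (7), $I_1\mu(y,0)\le C\kappa$. Hence $|\partial_sI_0\mu(y,s)|\le C\kappa$ for all $s$, and so $b(y)\le C(I_0\mu(x)+t\kappa)$. We may therefore assume $h_0:=h(y)\le\ell/2$, and also $1/t<\ell/2$.

The truncation $\tilde h=\min\{h,\ell\}$ is a Lipschitz function of $b$. So (2) and (7) give $|\tilde h(y+z)-h_0|\le C\kappa\langle z\rangle^n$. For $|y'-y|\le1$ it follows that $|h(y')-h_0|\le1/t$. By Markov's inequality, also
$$\mathbb P\big(|\tilde h(y'+Z')-h_0|>1/t\big)\le C(\kappa t)^6\le C\bar\mu(y).\tag{9}$$
Comparing kernels, we further have $P\mu(y')\le C\bar\mu(y)$.

*Step 2: the pull on $x$.* Split the shallow part of $\mathcal D^c$ into depths $s<\tilde h$ and $h\le s<\ell$. On the second part $\varphi(s-t)\le\varphi(s)$. Hence, by (9),
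$$\eta(x)\le\mathbb E\,\bar\Phi(t-\tilde h(y+Z'))+P\mu(y)\le\bar\Phi(t-h_0-1/t)+C\bar\mu(y).\tag{10}$$

*Step 3: the pull of $A$ on the graph of $h$.* Fix $|y'-y|\le1$ and put $h'=h(y')<\ell$. We have $p_A(x)\ge1/2-\eta(x)\ge\Phi(-1/t)$. The distance from $x$ to $(y',h')$ is at most $t-h_0+C/t$. So (1) gives
$$p_A(y',h')\ge\bar\Phi(t-h_0+C/t)\ge c\,\bar\Phi(t-h_0-1/t).\tag{11}$$
The last step uses that $\log\bar\Phi$ has derivative $O(t)$ on this interval.

*Step 4: $\mu$ records that pull.* Let
$$w(s)=\varphi(s-h')-e^{h'^2/2}\varphi(s)=e^{h'^2/2}\varphi(s)\big(e^{h'(s-h')}-1\big).$$
The product $(\pi_{y'}(s)-\mathbf 1_{s<h'})\,w(s)$ is nonnegative for all $s$. Because $q(y',0)=\Phi(h')$, its integral over $\mathbb R$ equals $q(y',h')-1/2$. Keeping only $s\ge\ell$ gives
$$p_A(y',h')\le q(y',h')-\tfrac12+e^{\ell^2/2}p_A(y',0).$$

Write $q(y',h')=\Phi(r)$, where $r\ge0$. By (1), $q>1/2$ on the segment $\{y'\}\times(h',h'+r)$, so this segment lies in $\mathcal D^c$. Hence
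$$\mu(y')\ge\varphi(\ell+1)\min\{r,1\}\ge c\big(q(y',h')-\tfrac12\big).$$
By (9), $p_A(y',0)\le P\mu(y')+\mathbb P(h(y'+Z')\ge\ell)\le C\bar\mu(y)$. Together these give $p_A(y',h')\le C\mu(y')+C\bar\mu(y)$.

Combine this with (11) and average over $y'\in B(y,1)$. We obtain $\bar\Phi(t-h_0-1/t)\le C\bar\mu(y)$, and (10) finishes the proof. ∎

Next we move each piece of $\bar\mu$ to the depth at which the pull has the same size. Put $\tau=\sqrt{2\max\{0,\log(1/\bar\mu)\}}$, and let $\tilde\mu$ be the image of $\bar\mu(y)\,dy$ under $y\mapsto(y,\tau(y))$. Fix $\beta=1/50$.

**Lemma 7.** *We have $I_0\tilde\mu\le C$ on $\mathbb R^d$. For $x$ as in Lemma 6,*
$$\tilde\mu(B(x,t/2))\le Ct^ne^{-t^2/8},\qquad I_{2+\beta}\tilde\mu(x)\ge c\,\eta(x).$$

*Proof.* By commutativity of convolution and (7),
$$I_0\tilde\mu(y,t)\le\int\langle y-y'\rangle^{2-n}\bar\mu(y')\,dy'=\int\langle y-y'\rangle^{-n-1}I_0\mu(y',0)\,dy'\le C.$$
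The mass bound holds because $\tau\ge t/2$ forces $\bar\mu\le e^{-t^2/8}$.

For the last bound, let $|y'-y|\le1$. By Lemma 6 and (2), $\bar\mu(y')\ge c\,\eta(x)\ge c\,\bar\Phi(t)$, so $\tau(y')\le t+1$ for large $t$. If $\tau(y')\ge t-\ell-1$, the point $(y',\tau(y'))$ is within distance $C$ of $x$. Otherwise, by (8),
$$\bar\mu(y')\ge e^{-(t-\ell-1)^2/2}\ge(2t)^{n+\beta}\eta(x).$$
In both cases $\bar\mu(y')\langle x-(y',\tau(y'))\rangle^{-n-\beta}\ge c\,\eta(x)$. Integrate over $y'\in B(y,1)$. ∎

**Proof of Theorem 4.**

*The barrier.* Let $k=k_m$ with $m(s)=1-s^{-\beta/2}$ for $s\ge1$. By (4) and (5), $k\asymp\langle x\rangle^{2-n}$ and $|\nabla^jk|\le C\langle x\rangle^{2-n-j}$ for $j\le3$. For every $\Pi$,
$$\mathbb Ek(x+Z_\Pi)-k(x)\le-c\langle x\rangle^{-n-\beta},\qquad\operatorname{tr}_\Pi\nabla^2k(x)\le-c\langle x\rangle^{-n-\beta}.\tag{12}$$
The first bound follows from (5) and (6). For the second, (3) and integration by parts give $\operatorname{tr}_\Pi\nabla^2k\le-2\int_1^\infty m'g_s\,ds$, and (5) applies.

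Let $L$ be a large constant, to be fixed in Case 1. The constants $c,C$ do not depend on it. For $\Lambda\ge1$, define
$$\nu=\Lambda\mu+L\tilde\mu,\qquad\Psi_\Lambda=t+k*\nu,\qquad K(\Lambda)=\inf_F\Psi_\Lambda.$$
By Lemma 5, $K(\Lambda)\to\infty$ and $K(\Lambda)/\Lambda\to0$.

*Choice of $\Lambda$.* There are arbitrarily large $\Lambda$ with
$$K(\Lambda)\le2K(\Lambda/2)-\sqrt{K(\Lambda/2)}.\tag{13}$$
Otherwise $K_j=K(2^j)$ would satisfy $K_{j+1}\ge2K_j(1-\frac12K_j^{-1/2})$ for all large $j$. It would then grow geometrically, so $\sum_jK_j^{-1/2}$ would converge and $K_j/2^j$ would stay bounded away from zero. From now on $\Lambda\to\infty$ along (13), and we write $\Psi=\Psi_\Lambda$ and $K=K(\Lambda)$.

*Choice of the point.* Let $x_0$, of depth $t_0$, minimize $\Psi+\varepsilon\langle x\rangle$ over $F$. Take $\varepsilon>0$ so small that $\varepsilon\le\bar\Phi(K+1)$ and $\Psi(x_0)\le K+e^{-K-1}$. Then $t_0\le K+1$, so
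$$\varepsilon\le\eta(x_0),\qquad\Psi(x_0)\le K+e^{-t_0}.\tag{14}$$
By Lemma 7,
$$2K(\Lambda/2)\le2\Psi_{\Lambda/2}(x_0)\le K+1+t_0+CL.$$
With (13), this gives $t_0\ge\sqrt{K/2}-1-CL$. Therefore
$$t_0\to\infty,\qquad I_0\nu(x_0)\le C(K+1)\le Ct_0^2,\qquad I_0\mu(x_0)\le C(K+1)/\Lambda\to0.$$
So Lemma 7 applies at $x_0$ and yields
$$S:=I_{2+\beta}\nu(x_0)\ge cL\,\eta(x_0).\tag{15}$$

*Case 1: $S\le t_0^{-3}$.* By (2),
$$I_1\nu(x_0)\le Ct_0^{(2\beta-1)/(2+\beta)}=o(1),\qquad I_2\nu(x_0)^2\le CS\,t_0^{(7\beta-6)/(2+\beta)}=o(S).$$
Apply Lemma 3 to $\Psi+\varepsilon\langle x\rangle$. Its gradient at $x_0$ is $e_d+o(1)$, and we may take $\alpha=C(I_2\nu(x_0)+\varepsilon)$. By minimality, the probability in that lemma is at least $p_A(x_0)\ge1/2-\eta(x_0)$. Using (12), we get
$$-\eta(x_0)\le-cS+C\varepsilon+o(S).$$
By (14), $S\le C\eta(x_0)$ for large $\Lambda$. This contradicts (15) if $L$ was fixed large enough.

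*Case 2: $S>t_0^{-3}$.* Let $\Psi'$ be obtained from $\Psi$ by deleting the part of $\nu$ in $B(x_0,t_0/2)$. This ball carries no $\mu$-mass. By Lemma 7, for large $\Lambda$ we have $|\Psi'-\Psi|\le e^{-t_0}$ everywhere, and the deletion removes less than half of $S$. By (12) and (2), at the point $x_0$,
$$\operatorname{tr}_\Pi\nabla^2\Psi'\le-c_1S,\qquad\|\nabla^2\Psi'\|\le CS(t_0^2/S)^{\beta/2}\le CS\,t_0^{1/20},\qquad|\nabla\Psi'|\le Ct_0^2\le CS\,t_0^5,$$
where $c_1>0$ is a constant.

Put $R=\sqrt{t_0}$. The remaining mass is at distance at least $t_0/2$ from $x_0$, so $|\nabla^3\Psi'|\le CS\,t_0^{\beta-1}$ on $B(x_0,R)$. Taylor's theorem gives, uniformly for $|z|\le R$,
$$\Psi'(x_0+z)=\Psi'(x_0)+c_1S\,Q(z)+o(SR^2),$$
with a quadratic $Q$ that satisfies the hypotheses of Lemma 4. The set $G=F-x_0$ satisfies them too, because on $F\cap B(x_0,R)$ we have $p_F\ge1/2-\bar\Phi(t_0-R-\ell)\ge1/2-e^{-R}$.

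Lemma 4 and (14) now give a point $x\in F$ with
$$\Psi(x)\le K+3e^{-t_0}-cSR^2\le K+3e^{-t_0}-c\,t_0^{-2}<K.$$
This contradicts the definition of $K$.

Both cases are impossible for large $\Lambda$. Hence $A$ is null. ∎
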